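# Queueing Matching Bandits with Shared Menus: The Cost of Learning Falls as $1/L^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler shows each of $K$ servers a menu of at most $L$ out of $N$ queues. Each server accepts at most one job, according to an unknown multinomial logit (MNL) model. We show that the servers' own choices can replace learning, provided that several servers may be shown the same queue. For bounded utilities and any arrival rates with slackness $\epsilon$, our algorithm keeps the expected backlog at
$$\tilde O\Big(\frac{\min\{N,K\}}{\epsilon}\Big(1+\frac{K}{L^2}\Big)\Big)$$
at all times. It uses no features, does not know $\epsilon$, and takes $O(KN\log N)$ operations per slot. For $N=K$ we prove a matching lower bound for every $L$. Thus, up to logarithms, menus of size $\sqrt K$ are necessary and sufficient to make learning free. With disjoint menus, the worst-case backlog is $\Omega(K^2/\epsilon)$ however large $L$ is. If menus are uncapped and servers are visited in turn, learning is free for arbitrary utilities.

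## 1 Introduction

Ride-hailing and freelance platforms often show a worker several jobs and let the worker pick one or none. Kim and Oh [11] turned this into a queueing model, in which the nonempty queues are partitioned among the servers and each server chooses by an unknown MNL rule. For their UCB algorithm they state the average queue length bound
$$O\Big(\frac{\min\{N,K\}}{\epsilon}+\frac{d^2N^2K^2}{\kappa^4\epsilon^6}\frac{\mathrm{polylog}(T)}{T}\Big).$$
Here $d$ is a feature dimension and $\kappa$ is a curvature parameter. The first term is also their bound for MaxWeight with known preferences. Their algorithms solve an NP-hard problem in every slot. They leave open lower bounds, the dependence on $\kappa$, and better ways to do the optimization.

Behind these questions lies a more basic one: does giving servers a choice make the system harder or easier to learn? Since $1/\kappa$ can be of order $L^2$, the bound above suggests that it becomes much harder.

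We show that it becomes easier by a factor of $L^2$, once we drop the requirement that menus partition the queues. A queue holds many jobs, and ordinary parallel-server models already let several servers draw from it [20]. We also prove that no such gain is possible under the partition rule.

The reason for the gain is as follows. A server facing $L$ queues declines with probability about $1/L$. Misjudging utilities by $\Delta$ within a menu therefore costs only about $\Delta/L$ in throughput. The decision that matters more is which queues are long enough to be shown at all, and this is a single threshold. The best threshold depends on all $N$ utilities and moves with the queue lengths. Our main tool sets an adequate threshold without estimating those utilities.

**Summary of Our Contributions.**

- We give an efficient algorithm that stabilizes the whole interior of the capacity region, with the bound stated in the abstract (Theorem 1). The bound is uniform in time and involves neither $d$ nor $\kappa$.
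- For uncapped menus offered in turn, we obtain $\tilde O(\min\{N,K\}/\epsilon)$ with no restriction on the $NK$ utilities (Theorem 2).
- We prove a lower bound of $\Omega(K^2/(L^2\epsilon))$ for overlapping menus (Theorem 3), and of $\Omega(K^2/\epsilon)$ for the model of [11] (Theorem 4).
- As a by-product, we obtain regret $O(\sqrt{T\log N})$ against any fixed assortment in the uncapacitated MNL bandit, with arbitrary utilities and adversarially changing revenues (Proposition 1).

## 2 Related Work

**Bandits for Queues.** Krishnasamy et al. [14] studied the regret in queue length caused by unknown service rates. Yang et al. [20] combined MaxWeight with UCB in parallel-server systems. Freund et al. [9] proposed judging a policy by its worst time-averaged backlog over all horizons, and we adopt this view. They proved an $\Omega(K/\epsilon)$ lower bound for one queue and obtained $\tilde O(1/\epsilon)$ scaling in networks. In these works a server receives one job and makes no choice. Contextual queueing bandits [3], including a version with MNL feedback [4], concern the decay of queue length regret over time.

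**Matching Bandits.** The closest work is [11]. Its sequel [12] maximizes revenue with disjoint menus and reduces the number of calls to the NP-hard optimization. We need no such calls.

**MNL Bandits.** With fixed revenues, the capacitated problem has regret $\tilde\Theta(\sqrt{NT})$ [1, 6]. Chen et al. [7] used the optimality of revenue-ordered assortments [18] to remove the dependence on $N$ in the uncapacitated problem. Their search relies on fixed revenues, whereas queue weights change in every slot. Lee and Oh [15] obtained regret that improves with the assortment size when all rewards are equal. They also showed that this fails for unequal rewards, against the best assortment of each round. Queue weights are unequal, but we only have to compete with one fixed service vector.

We borrow the following ingredients:

- the linear description of MNL choice probabilities [8, 10] and the index form of capacitated assortments [16];
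- estimation by comparison with the outside option [1, 17];
- multiplicative updates with a relative-entropy potential [5, 13];
- exponential queue potentials [2], and the link between no-regret learning and stability surveyed in [19].

## 3 Problem Statement

There are $N$ queues and $K$ servers. We write $M=\min\{N,K\}$. In slot $t$, queue $n$ receives $A_n(t)\sim\mathrm{Bernoulli}(\lambda_n)$ jobs. Server $k$ is shown a menu $S_{k,t}$ of at most $L\le N$ nonempty queues. Given a menu $S$, it accepts $n\in S$ or declines (outcome $0$) with probabilities
$$\mu_k(n|S)=\frac{v_{nk}}{1+\sum_{m\in S}v_{mk}},\qquad \mu_k(0|S)=\frac1{1+\sum_{m\in S}v_{mk}}.$$
Arrivals and choices use independent randomness, and the scheduler observes both. The parameters $\lambda_n$ and $v_{nk}\ge0$ are unknown. If $D_n(t)$ servers accept queue $n$, then
$$Q_n(t+1)=(Q_n(t)-D_n(t))^++A_n(t),\qquad Q_n(1)=0.\tag{1}$$
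Acceptances beyond the available jobs are wasted. We distinguish three protocols.

- **Exclusive.** Menus are offered simultaneously and are disjoint. This includes all policies allowed in [11].
- **Shared.** Menus are offered simultaneously and may overlap.
- **Sequential.** Within a slot, servers are visited in the order $1,\dots,K$. Each menu is chosen from the queues that still hold a job.

**Objective Function.** The *backlog* is $\|Q(t)\|_1$. Let $\mathcal Q(T)=\frac1T\sum_{t\le T}\mathbb E\|Q(t)\|_1$. The system is *stable* if $\sup_T\mathcal Q(T)<\infty$. Our lower bounds concern $\sup_T\mathcal Q(T)$, and our upper bounds concern the larger quantity $\sup_t\mathbb E\|Q(t)\|_1$.

**Assumption 1.** Each $v_{nk}$ lies in $\{0\}\cup[1/e,e]$, and the scheduler knows which pairs have $v_{nk}=0$.

The model of [11] satisfies this, since there $\log v_{nk}$ is an inner product of two vectors in the unit ball.

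For $y\in\mathbb R_+^N$, put $y_0=1-\|y\|_1$ and define
$$\mathcal Y_k=\Big\{y\in\mathbb R_+^N:\ y_0\ge0,\quad y_n\le v_{nk}y_0\ \ \forall n,\quad \sum_{n:v_{nk}>0}\frac{y_n}{v_{nk}}\le Ly_0\Big\}.$$

**Assumption 2.** For some $\epsilon\in(0,1]$ there are $y^k\in\mathcal Y_k$ with $\sum_ky^k_n\ge\lambda_n+\epsilon$ for all $n$.

The set $\mathcal Y_k$ is compact, convex and closed under decreasing coordinates. It contains $\mu_k(\cdot|S)$ whenever $|S|\le L$. Hence no policy is stable when $\lambda\notin\sum_k\mathcal Y_k$, and Assumption 2 covers the whole interior of the capacity region. It is implied by the slackness condition of [11], which asks for a single partition that serves every queue. It also gives $\sum_n\lambda_n\le M$ and $N\epsilon\le 2M$.

## 4 Preliminary Study: One Server with Changing Rewards

Fix a server and drop the index $k$. In each round we see rewards $w\in[0,1]^N$, which may depend on the past. We then show a menu, and earn $r=w_i$ if queue $i$ is accepted.

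Algorithm 1 has two versions. The *uncapped* version has $L=N$ and allows any $v$. The *capped* version uses Assumption 1 and requires $w_n=0$ whenever $v_n=0$.

The capped version keeps an interval $[\underline c_n,\bar c_n]$ for $1/v_n$. Suppose that $n$ has been accepted $a$ times, and let $\ell\geq1$ be an integer parameter.

- If $a<\ell$, the interval is $[1/e,e]$.
- Otherwise, let $a\hat c_n$ be the number of declined menus containing $n$ before its $a$-th acceptance. The endpoints are $\hat c_n\pm11\sqrt{\ell/a}$, each clipped to $[1/e,e]$.

We call the intervals *valid* if they contain $1/v_n$ for all $n$ with $v_n>0$.

> **Algorithm 1: `Menu`.** Input: $\gamma\in(0,1/23]$, $\zeta\in(0,1]$ and $\ell$. Set $\eta=\gamma/(1+21\gamma)$, $z=1+20\gamma$, and $x_n=\zeta$ for all $n$. In a round with $w=0$, show nothing. In any other round:
>
> 1. Let $\tau>0$ be the unique solution of $\sum_nx_n(w_n-\tau)^+=z\tau$. Put $g_n=(w_n-\tau)^+$.
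> 2. Choose the menu $S$ and a price $\rho$.
>    - *Uncapped:* show all $n$ with $g_n>0$, and set $\rho=0$.
>    - *Capped, at least $L$ queues have $g_n\ge e\tau/L$:* show $L$ of them, set $\rho=0$, and call the round **safe**.
>    - *Capped, otherwise:* show the at most $L$ queues with the largest positive ratios $g_n/\underline c_n$. Let $\rho$ be the largest ratio not shown, or $0$ if there is none.
> 3. Observe the outcome $i$. If $i=0$, set $r=\beta=s=0$. Otherwise set $r=w_i$, $\beta=\rho(\bar c_i-\underline c_i)$ and $s=g_i+\beta$. In the uncapped version $\beta=0$.
> 4. Put $b=0$ in a safe round and $b=\gamma/(z-\gamma)$ otherwise. Update
> $$x_n\leftarrow \frac{x_n(1+\eta g_n)}{1+bg_n\mathbf 1\{i=0\}},\qquad z\leftarrow\max\Big\{20\gamma,\ \frac{z(1-\eta\tau)}{1-bs}\Big\}.$$

The pair $(x,z)$ is a guess of a good service vector and its probability of a decline. The numerators move the guess toward higher reward. The denominators correct it when it promises more than the server delivers.

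**Lemma 1.** *Fix $y\in\mathcal Y$. There are positive random variables $X_t$, each determined by the end of round $t$, such that surely, for all $T$,*
$$\sum_{t\le T}(r_t+\beta_t)\ge(1-23\gamma)\sum_{t\le T}\langle w_t,y\rangle-\frac{1-\gamma}{\gamma}\Big(\|y\|_1\log\frac1\zeta+N\zeta+\sum_{t\le T}\log X_t\Big).$$
*Given the past and $w_t$, the mean of $X_t$ is at most $1$. In the capped version, this last claim requires the current intervals to be valid.*

**Lemma 2.** *In the capped version, the intervals are valid throughout $H$ rounds with probability at least $1-2NHe^{-\ell}$. Moreover, surely, for every $n$, $T$ and $\alpha>0$,*
$$\sum_{t\le T:\,i_t=n}\beta_t\le\alpha\sum_{t\le T:\,i_t=n}r_t+\frac{240^2\,\ell}{\alpha L^2}.$$

Appendices A.2 and A.3 contain the proofs. Lemma 1 has the following consequence on its own.

**Proposition 1.** *Let $v$ be arbitrary and let $w_1,\dots,w_T$ be chosen adaptively. With suitable inputs, uncapped `Menu` satisfies, for every fixed menu $S$,*
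$$\mathbb E\sum_{t\le T}\Big(\sum_{n\in S}w_{t,n}\,\mu(n|S)-r_t\Big)\le10\sqrt{T\log(eN)}.$$

*Proof.* Take $y=\mu(\cdot|S)$ and $\zeta=1/N$. Since $\mathbb E\log X_t\le0$, the left side is at most $23\gamma T+\log(eN)/\gamma$. Choose $\gamma=\sqrt{\log(eN)/(23T)}$. If this exceeds $1/23$, the claimed bound exceeds $T$ and holds trivially. ∎

## 5 Algorithms and Analyses

### 5.1 Menu-based Algorithm

We give each server its own copy of `Menu`, with rewards that increase with the queue lengths. To keep the servers from crowding onto one queue, each sees that queue shortened by the demand attributed to earlier servers.

The algorithm runs in frames. A frame of level $j\ge1$ guesses that the slackness is $\epsilon_j$ and uses
$$\epsilon_j=\frac{M}{4^{j}N},\quad \ell_j=20\big(j+\lceil\log (NK)\rceil\big),\quad B_j=C_1\frac{M}{\epsilon_j}\ell_j\Big(\ell_j+\frac K{L^2}\Big),\quad H_j=\Big\lceil\frac{5B_{j+1}}{\epsilon_j}\Big\rceil.$$
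Here $C_1$ is a sufficiently large absolute constant. With uncapped `Menu`, delete the term $K/L^2$.

> **Algorithm 2: `Menu-QMB`.** Start at level $1$. A frame of level $j$, with $\ell=\ell_j$, runs as follows.
>
> 1. *Warm-up.* Show nothing for $m=\lceil\ell/\epsilon_j\rceil$ slots, and count the arrivals $\hat A_n$ to each queue. Set
> $$u_n=\frac{2\hat A_n}m+3\epsilon_j,\quad \alpha_n=\frac{\epsilon_j}{100u_n},\quad\delta_n=\frac{\alpha_n}{400\ell},\quad f_n(q)=\min\{1,e^{\delta_nq-\ell}\}.$$
> 2. Start $K$ fresh copies of `Menu` with inputs $\gamma=\epsilon_j/200$, $\zeta=e^{-\ell}$ and $\ell$.
> 3. *Service.* In each slot, for $k=1,\dots,K$, give copy $k$ the rewards $w^k_n=f_n(Q_n-U_{nk})$ and show its menu $S_k$.
>    - In the shared protocol, $U_{nk}=\sum_{k'<k:\,n\in S_{k'}}15/|S_{k'}|$.
>    - In the sequential protocol, $U_{nk}$ is the number of servers $k'<k$ that accepted $n$ in this slot.
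>    - Replace $w^k_n$ by $0$ if queue $n$ is currently empty or, in the capped version, if $v_{nk}=0$.
> 4. After every slot, including warm-up slots, check the backlog.
>    - If it is at most $B_j$, the frame **succeeds**, and the next level is $\max\{j-1,1\}$.
>    - Otherwise, if it exceeds $B_{j+2}-N$ or the frame has lasted $H_j$ slots, the frame **fails**, and the next level is $j+1$.

Each threshold and menu is found by sorting, so a slot takes $O(KN\log N)$ arithmetic operations.

#### 5.1.1 Stability Analysis of `Menu-QMB`

Let $\Lambda=\log(2NK/\epsilon)$.

**Theorem 1.** *Under Assumptions 1 and 2, in the shared or the sequential protocol, capped `Menu-QMB` satisfies*
$$\sup_{t\ge1}\mathbb E\|Q(t)\|_1=O\Big(\frac{\min\{N,K\}}{\epsilon}\Big(\Lambda^2+\frac{K\Lambda}{L^2}\Big)\Big).$$

**Theorem 2.** *Let $L=N$ and let the $v_{nk}\ge0$ be arbitrary. Under Assumption 2, in the sequential protocol, uncapped `Menu-QMB` satisfies*
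$$\sup_{t\ge1}\mathbb E\|Q(t)\|_1=O\Big(\frac{\min\{N,K\}}{\epsilon}\Lambda^2\Big).$$

*Proof sketch.* The rewards are approximately the marginal decreases of the potential $\sum_n\int_0^{Q_n}f_n$. By Lemma 1, the servers lower this potential nearly as fast as the vectors $y^k$ would, and hence faster than arrivals raise it. The only loss charged to individual queue–server pairs is that of Lemma 2, which totals $O(\ell KL^{-2}\sum_n1/\alpha_n)$. A frame with $\epsilon_j\le\epsilon$ therefore succeeds with high probability, and higher levels are rarely reached. Appendix A.4 gives the details. ∎

The term $K/L^2$ is due entirely to learning. If $v$ is known, take $\underline c_n=\bar c_n=1/v_n$. Then $\beta=0$ and the term can be deleted.

The proofs use (1) only as an upper bound on $Q_n(t+1)$. We may therefore run the algorithm on the queues $(Q_n-K+1)^+$. Every server can then be offered its own distinct jobs, at the price of at most $NK$ extra backlog.

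### 5.2 Lower Bounds

The following bounds hold even for policies that know $\lambda$ and $\epsilon$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $K\le N\le KL$, $L\le cN$ and $\epsilon\le cK/(NL)$. For every shared or sequential policy, some instance satisfying Assumption 2, with all $v_{nk}\in[1,2]$, has*
$$\sup_T\mathcal Q(T)=\Omega\Big(\frac{K^2}{L^2\epsilon}\Big).$$

**Theorem 4.** *Let $N=K\ge48$ and $\epsilon\le1/12$, and let $L$ be arbitrary. For every exclusive policy, some instance satisfying the assumptions of [11], with $d=N$, has $\sup_T\mathcal Q(T)=\Omega(K^2/\epsilon)$.*

Appendices A.5 and A.6 contain the proofs.

**Corollary 1.** *Let $N=K$, $1\le L\le K$ and $\epsilon\le c/L$. Under Assumptions 1 and 2, the minimax value of $\sup_T\mathcal Q(T)$ in the shared or the sequential protocol is*
$$\tilde\Theta\Big(\frac K\epsilon+\frac{K^2}{L^2\epsilon}\Big).$$

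*Proof.* Theorem 1 gives the upper bound. For the first term of the lower bound, take $v_{nk}=\mathbf 1\{n=k\}$ and $\lambda_n=\frac12-\epsilon$. Each queue dominates a Geo/Geo/1 queue with stationary mean $\lambda_n(1-\lambda_n)/\epsilon$. Theorem 3 gives the second term when $L\le cK$. When $L>cK$, the second term is $O(K/\epsilon)$. ∎

The same diagonal instance shows that Theorem 2 is tight for $N=K$ up to logarithms, even against policies that know $v$.

## 6 Conclusion

The cost of learning server preferences depends on how jobs are offered. With $K$ queues and $K$ servers, disjoint menus force a worst-case backlog of order at least $K^2/\epsilon$. With overlapping menus the optimal backlog is $K/\epsilon+K^2/(L^2\epsilon)$ up to logarithms, and an algorithm based on sorting attains it.

## A Appendix

### A.1 Limitations & Discussion

Our upper bounds require overlapping menus, and Theorem 4 shows that this is unavoidable. Arbitrary utilities are covered only for uncapped sequential menus. The lower bounds use unstructured preferences, so low-dimensional features may reduce the term $K/L^2$ further. We do not study the MaxWeight regret defined in [11]. Constants and logarithms have not been optimized, and we report no experiments.

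### A.2 Proof of Lemma 1

Let $\psi(a,x)=a\log(a/x)-a+x\ge0$, with $0\log 0=0$, and put
$$\Psi=\sum_n\psi(y_n,x_n)+\psi(y_0+20\gamma,z).$$
Initially the sum is at most $\|y\|_1(\log(1/\zeta)-1)+N\zeta$, and the last term is at most $1-y_0=\|y\|_1$. So $\Psi$ starts at no more than $\|y\|_1\log(1/\zeta)+N\zeta$. We show that each round changes it by
$$\Delta\Psi\le\frac{\gamma}{1-\gamma}(r+\beta)-\gamma(1-22\gamma)\langle w,y\rangle+\log X.\tag{2}$$
Summing (2) and using $\Psi\ge0$ gives the stated inequality.

If $w=0$, take $X=1$. Otherwise let $G=\sum_ny_ng_n$, so that $G\ge\langle w,y\rangle-\tau(1-y_0)$. Raising $z$ to $20\gamma$ cannot increase $\Psi$, because $\psi(a,\cdot)$ decreases on $(0,a]$. We treat the numerators and denominators of the update in turn.

**Numerators.** By the definition of $\tau$, they leave $\sum_nx_n+z$ unchanged. Hence they change $\Psi$ by
$$\begin{aligned}-\sum_ny_n\log(1+\eta g_n)-(y_0+20\gamma)\log(1-\eta\tau)
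&\le-\eta(1-\eta)G+\frac{\eta\tau(y_0+20\gamma)}{1-\eta}\\
&\le-\eta(1-\eta)\langle w,y\rangle+\frac{\eta(1+20\gamma)}{1-\eta}\tau\\
&\le-\gamma(1-22\gamma)\langle w,y\rangle+\gamma\tau.\end{aligned}\tag{3}$$

**Safe rounds.** Here the denominators equal $1$, so (2) holds with $X=\exp(\gamma\tau-\gamma r/(1-\gamma))$. All rewards in the menu are at least $\tau(1+e/L)$, and $\sum_{n\in S}v_n\ge L/e$. Thus $\mathbb Er\ge\tau$, and
$$\mathbb EX\le e^{\gamma\tau}\,\mathbb E(1-\gamma)^r\le e^{\gamma\tau}(1-\gamma\,\mathbb Er)\le1.$$

**Other rounds.** We have $b\le1/19$ and $zb=\gamma(1+b)$. Also $s\le e^2<8$, since $\rho\le g_i/\underline c_i$ when $i\neq0$ in the capped version. Therefore $bs<1/2$.

If $i=0$, the denominators lower $\sum_nx_n$ by at least $\frac b{1+b}\sum_nx_ng_n=\gamma\tau$. By Jensen's inequality, they change $\Psi$ by at most
$$-\gamma\tau+\sum_ny_n\log(1+bg_n)\le-\gamma\tau+\log(1+bG).$$

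If $i\ne0$, the denominator raises $z$ by at most
$$\frac{zbs}{1-bs}=\gamma s+\gamma bs\,\frac{1+s}{1-bs}\le\gamma s+20\gamma bs.$$
It changes the logarithmic part of $\Psi$ by
$$(y_0+20\gamma)\log(1-bs)\le\log(1-y_0bs)-20\gamma bs.$$
In this case $\tau+s=r+\beta$.

Adding (3) in either case gives (2), with
$$X=1+b\big(G\,\mathbf 1\{i=0\}-y_0s\big)>0.$$

It remains to show that $\mu(0|S)\,G\le y_0\,\mathbb Es$. In the uncapped version this follows from $y_n\le v_ny_0$ and $\mu(n|S)=v_n\mu(0|S)$.

In the capped version, $g_n-\rho\underline c_n$ is nonnegative on $S$ and nonpositive outside $S$. Also $|S|=L$ whenever $\rho>0$. With valid intervals and $y\in\mathcal Y$,
$$\begin{aligned}G&=\sum_ny_n(g_n-\rho\underline c_n)+\rho\sum_ny_n\underline c_n\\
&\le y_0\sum_{n\in S}v_n(g_n-\rho\underline c_n)+\rho|S|y_0\\
&\le y_0\sum_{n\in S}v_n\big(g_n+\rho(\bar c_n-\underline c_n)\big).\end{aligned}$$
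Multiplying by $\mu(0|S)$ completes the proof. ∎

### A.3 Proof of Lemma 2

Fix $n$ with $v_n>0$. Consider the rounds in which $n$ is shown and the outcome is $n$ or $0$. In each of them the outcome is $n$ with conditional probability $v_n/(1+v_n)$, whatever the rest of the menu is. Extend this sequence by independent draws if it is finite.

The numbers of declines between acceptances are then independent geometric variables $Y$ with mean $c_n=1/v_n\le e$. For $|\theta|\le1/10$,
$$\log\mathbb Ee^{\theta(Y-c_n)}=-\log\big(1-c_n(e^\theta-1)\big)-c_n\theta\le10\theta^2.$$
For $a\ge\ell$, Chernoff's bound with $\theta=\pm\sqrt{\ell/a}/10$ gives
$$\mathbb P\big(|\hat c_n-c_n|>11\sqrt{\ell/a}\big)\le2e^{-\ell}.$$
A union bound over $n$ and $a\le H$ proves the first claim.

In a round that is not safe, fewer than $L$ queues have $g_n\ge e\tau/L$. Since $\underline c_n\ge1/e$, this gives $\rho\le e^2\tau/L$. Just before the $a$-th acceptance of $n$, its interval has width at most $32\sqrt{\ell/a}$. At that acceptance $\tau\le r\le1$, so
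$$\beta\le\frac{240\,r}L\sqrt{\ell/a}\le\alpha r+\Big(\frac{240}L\sqrt{\ell/a}-\alpha\Big)^+.$$
Finally, for any $C>0$ we have $\sum_{a\ge1}(C/\sqrt a-\alpha)^+\le\int_0^\infty(C/\sqrt a-\alpha)^+da=C^2/\alpha$. ∎

### A.4 Proof of Theorems 1 and 2

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

Let $\xi_i\in[0,1]$ be adapted, with conditional means $\bar\xi_i$, and let $\theta\in(0,1]$. Each of the inequalities
$$\sum\xi_i\le(1+\theta)\sum\bar\xi_i+\ell/\theta,\qquad\sum\bar\xi_i\le2\sum\xi_i+2\ell\tag{4}$$
holds for all partial sums with probability at least $1-e^{-\ell}$. To see this, apply Ville's inequality to $\exp\sum(\theta\xi_i-(e^\theta-1)\bar\xi_i)$ and to $\exp\sum(\bar\xi_i/2-\xi_i)$.

Note also that $4\le B_{j+1}/B_j\le16$ and $B_j\ge N$.

**Lemma 3.** *Suppose that $\epsilon_j\le\epsilon$ and that a level-$j$ frame starts with backlog at most $B_{j+1}$. Given the past, the frame fails with probability at most $8NKH_je^{-\ell_j}$.*

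*Proof.* Put $\ell=\ell_j$ and $\nu_n=\lambda_n+\epsilon_j\le2$. Choose $y^k\in\mathcal Y_k$ with $\sum_ky^k_n=\nu_n$. Then $\sum_k\|y^k\|_1\le2M$.

Within a slot, reveal the choices of servers $1,\dots,K$ in order, and then the arrivals. Let $D_n^{<k}$ count the servers before $k$ that accept $n$. For real $q$, let $\Phi_n(q)=\int_0^qf_n$. In each service slot define
$$W_n=f_n(Q_n-D_n),\qquad O_n=\Phi_n(Q_n)-\Phi_n(Q_n-D_n),\qquad R_n=\sum_{k\text{ accepts }n}w_n^k.$$
The function $f_n$ is nondecreasing, so $O_n\ge D_nW_n$. It also satisfies $f_n(q-a)\ge e^{-\delta_na}f_n(q)$ for $a\ge0$. Below, $\sum_t$ runs over an arbitrary initial segment of the frame's service slots.

**Step 1: good events.** The following hold together with probability at least $1-8NKH_je^{-\ell}$.

(E1) We have $m\lambda_n\le2\hat A_n+2\ell$ for all $n$, and $\sum_n\hat A_n\le2mM+\ell$. This is (4). It gives $u_n\ge\nu_n$ and $\sum_nu_n\le6M$. Hence
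$$\alpha_n\le\frac1{300},\qquad\alpha_n\nu_n\le\frac{\epsilon_j}{100},\qquad\sum_n\frac1{\alpha_n}\le\frac{600M}{\epsilon_j}.\tag{5}$$

(E2) All intervals are valid, and $\sum_t\sum_k\log X_{k,t}\le\ell$. Here $X_{k,t}$ comes from Lemma 1, applied to server $k$ and $y^k$. This follows from Lemma 2 and Ville's inequality, after replacing $X_{k,t}$ by $1$ in rounds with an invalid interval.

(E3) In every service slot, for all $n$ and $k$,
$$D_n^{<k}-\ell\le U_{nk}\le304(D_n+\ell).$$
This is immediate in the sequential protocol. In the shared protocol, Assumption 1 gives $2\mu_k(n|S)\le15/|S|\le152\mu_k(n|S)$ for $n\in S$. Now apply both parts of (4), with $\theta=1$, to each queue in each slot.

(E4) We have
$$\sum_{t,n}(1+7\alpha_n)A_nW_n\le(1+\gamma)\sum_{t,n}(1+7\alpha_n)\lambda_nW_n+2\ell/\gamma.$$
This is (4) with $\theta=\gamma$ and $\xi=(1+7\alpha_n)A_nW_n/2$.

Assume these events from now on.

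**Step 2: rewards and potential.** A server $k$ that accepts $n$ contributes at least $f_n(Q_n-D_n^{<k}-1)$ to $O_n$. By (E3), this is at least $e^{-\delta_n(\ell+1)}w^k_n$. Thus
$$R_n\le(1+\alpha_n)O_n.\tag{6}$$
Zeroing the reward of an empty queue lowers it by at most $e^{-\ell}$. So whenever $y_n^k>0$, (E3) gives
$$w_n^k\ge\big(1-304\,\delta_n(D_n+\ell)\big)W_n-e^{-\ell}\ge(1-\alpha_n)W_n-\alpha_nO_n-e^{-\ell}.\tag{7}$$

Sum Lemma 1 over the servers, and apply Lemma 2 to each pair $(n,k)$ with $\alpha=\alpha_n$. By (E2),
$$\sum_{t,n}(1+\alpha_n)R_n\ge(1-23\gamma)\sum_{t,k}\langle w^k,y^k\rangle-E,\qquad E=\frac{2M\ell+1+\ell}\gamma+\frac{240^2\ell K}{L^2}\sum_n\frac1{\alpha_n}.$$
The second term of $E$ is absent in the uncapped version. Substituting (6) and (7), and using $(1+\alpha_n)^2+2\alpha_n\le1+5\alpha_n$, we get
$$\sum_{t,n}(1+5\alpha_n)O_n\ge\sum_{t,n}\big[(1-23\gamma-\alpha_n)\nu_nW_n-2e^{-\ell}\big]-E.\tag{8}$$

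**Step 3: drift.** We have $f_n\le e^{-\ell}$ on $(-\infty,0]$. By (1), one slot therefore changes $\Phi_n(Q_n)$ by at most
$$-O_n+(1+\alpha_n)A_nW_n+(D_n+2)e^{-\ell}.$$
Let $\Phi=\sum_n(1+5\alpha_n)\Phi_n(Q_n)$, and let $\Phi^0$ be its value after the warm-up. Combine the last display with (8) and (E4). By (5), the resulting coefficient of $W_n$ is at most
$$(1+\gamma)(1+7\alpha_n)\lambda_n-(1-23\gamma-\alpha_n)\nu_n\le-\epsilon_j+(25\gamma+8\alpha_n)\nu_n\le-\frac{\epsilon_j}2.$$
Hence, throughout the service slots,
$$0\le\Phi\le\Phi^0+E+\frac{2\ell}\gamma+8NKH_je^{-\ell}-\frac{\epsilon_j}2\sum_{t,n}W_n.\tag{9}$$

**Step 4: the frame succeeds.** Put $h_n=\ell/\delta_n$. Then $f_n=1$ on $[h_n,\infty)$, and $q-h_n\le\Phi_n(q)\le q$ for $q\ge0$. By (E1) and (5), a large absolute constant $C_1$ makes each of
$$\sum_n\hat A_n,\qquad E+\frac{2\ell}\gamma,\qquad\sum_n(h_n+1)$$
at most $B_j/4$. Since $H_j\le96\cdot4^jNB_j$ and $e^{-\ell}\le e^{-20j}(NK)^{-20}$, we also have $8NKH_je^{-\ell}\le B_j/4$. Moreover $\Phi^0\le\frac{61}{60}(B_{j+1}+B_j/4)$. So (9) gives
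$$0\le\Phi\le2B_{j+1}-\frac{\epsilon_j}2\sum_{t,n}W_n.$$

It follows that the backlog never exceeds $2B_{j+1}+B_j/4\le B_{j+2}-N$.

If a service slot ends with backlog above $B_j$, then some queue ends it above $h_n+1$, and that queue has $W_n=1$. There can be at most $4B_{j+1}/\epsilon_j$ such slots. Since $m+4B_{j+1}/\epsilon_j<H_j$, the frame succeeds. ∎

**Completing the proofs.** The backlog grows by at most $N$ per slot. By induction, every level-$j$ frame starts with backlog at most $B_{j+1}$ and never has backlog above $B_{j+2}$.

Let $j^*$ be the least $j\ge1$ with $\epsilon_j\le\epsilon$. Since $N\epsilon\le2M$, we have $\epsilon_{j^*}\ge\epsilon/8$ and $\ell_{j^*}=O(\Lambda)$. Thus $B_{j^*+2}$ has the order claimed in the theorems.

Fix a slot $t$, and suppose that its frame has level $J>j^*$. Let $i$ be the level of the last failed frame before it. The frames after that failure have levels $i+1,i,\dots,J$. Hence $i\ge j^*$ and $\|Q(t)\|_1\le B_{i+3}$. The failed frame began at most $H_i+\sum_{i'\le i+1}H_{i'}\le2H_{i+1}$ slots before $t$. A union bound over its level and starting slot, together with Lemma 3, gives
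$$\mathbb E\|Q(t)\|_1\le B_{j^*+2}+\sum_{i\ge j^*}B_{i+3}\cdot2H_{i+1}\cdot8NKH_i\,e^{-\ell_i}.$$
The $i$-th summand is $O(4^{5i}(NK)^6\ell_i^6e^{-\ell_i})$. We have $\ell_i^6e^{-\ell_i/2}=O(1)$ and $e^{-\ell_i/2}\le e^{-10i}(NK)^{-10}$, so the sum is $O(1)$. ∎

### A.5 Proof of Theorem 3

**A change of measure.** Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history in two instances that differ only in $v_{nk}$, which equals $1$ and $1+\Delta$ respectively. Suppose that server $k$ is shown a menu containing $n$, and that it declines with probability $\mu_0$ under $\mathbb P_0$. This round contributes
$$\log(1+\Delta\mu_0)-\mu_0\log(1+\Delta)\le\Delta^2\mu_0/2\tag{10}$$
to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$. All other rounds contribute nothing.

For any statistic $\Gamma\in[0,\bar\Gamma]$, the triangle inequality in $L^2$ gives
$$\big(\sqrt{\mathbb E_1\Gamma}-\sqrt{\mathbb E_0\Gamma}\big)^2\le\bar\Gamma\int\big(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0}\big)^2\le\bar\Gamma\,\mathrm{KL}(\mathbb P_0\|\mathbb P_1).$$
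Consequently,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\tfrac12\Delta^2\,\mathbb E_0\Gamma\quad\Longrightarrow\quad\mathbb E_1\Gamma\le(2+\Delta^2\bar\Gamma)\,\mathbb E_0\Gamma.\tag{11}$$

**The instances.** Take $c=2^{-23}$ and put
$$\sigma=\frac L{L+1},\qquad p=\frac L{8N},\qquad\Delta=\frac{2^{11}\epsilon NL}K\le1,\qquad\lambda_n=\frac{K\sigma}N+\epsilon\le1.$$
Let $v_{nk}=1+\Delta\chi_{nk}$, where the $\chi_{nk}$ are independent $\mathrm{Bernoulli}(p)$ variables.

**Step 1: slackness holds with constant probability.** Call $(n,k)$ *retained* if
$$\chi_{nk}=1,\qquad\sum_{n'}\chi_{n'k}\le L,\qquad\sum_{k'}\chi_{nk'}\le KL/N.$$
Given $\chi_{nk}=1$, Markov's inequality shows that the other two conditions fail with probabilities at most $1/8$ and $1/4$. The latter bound uses $\lfloor KL/N\rfloor\ge KL/(2N)$. The number $F$ of retained pairs thus satisfies $\mathbb EF\ge KL/16$ and $F\le KL$. So the event $\mathcal G=\{F\ge KL/32\}$ has probability at least $1/32$.

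On $\mathcal G$, let $a_{nk}=1/(4(L+1))$ for retained pairs and $a_{nk}=0$ otherwise. Write $a_{\cdot k}=\sum_na_{nk}$ and $a_{n\cdot}=\sum_ka_{nk}$. Put
$$\sigma_k=\sigma+\frac{\Delta a_{\cdot k}}{2(L+1)},\qquad\nu=\frac1N\sum_k\sigma_k,\qquad y_n^k=a_{nk}+\frac{(\sigma_k-a_{\cdot k})(\nu-a_{n\cdot})}{\sum_{k'}(\sigma_{k'}-a_{\cdot k'})}.$$
We have $a_{\cdot k}\le\sigma/4$ and $a_{n\cdot}\le\nu/4$. Hence $y^k_n\ge a_{nk}$, and the last denominator is at least $3K/8$. By construction, $\sum_ny_n^k=\sigma_k$ and $\sum_ky_n^k=\nu$. Moreover,
$$y_n^k\le\frac1{4(L+1)}+\frac8{3N}\le\frac7{8(L+1)}\le1-\sigma_k,\qquad\sum_n\frac{y_n^k}{v_{nk}}\le\sigma_k-\frac\Delta2a_{\cdot k}=L(1-\sigma_k).$$
So $y^k\in\mathcal Y_k$. Finally,
$$\nu=\frac{K\sigma}N+\frac{\Delta F}{8N(L+1)^2}\ge\frac{K\sigma}N+2\epsilon.$$
Assumption 2 therefore holds on $\mathcal G$.

**Step 2: extra throughput requires finding favored pairs.** Fix $T\ge L+1$ and a server $k$. Let $\mu_{0,t}=\mu_k(0|S_{k,t})$ and $\iota_t=1/(1+|S_{k,t}|)$. Then $\iota_t/2\le\mu_{0,t}\le\iota_t$.

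Call a slot $t\le T$ *early* if $\sum_{t'<t}\iota_{t'}<2T/(L+1)$. Define
$$\Gamma_{nk}=\sum_{t\text{ early}}\iota_t\,\mathbf 1\{n\in S_{k,t}\}.$$
This statistic depends only on the menus. It satisfies $\Gamma_{nk}\le\bar\Gamma:=3T/(L+1)$ and $\sum_n\Gamma_{nk}\le3T$.

We claim that
$$\sum_{t\le T}(1-\mu_{0,t})\le\sigma T+\frac\Delta{L+1}\sum_n\chi_{nk}\Gamma_{nk}.\tag{12}$$
If some slot is not early, then $\sum_t\mu_{0,t}\ge T/(L+1)$ and (12) holds. If all slots are early, (12) follows by summing
$$1\le(L+1)\mu_{0,t}+\Delta\iota_t\sum_{n\in S_{k,t}}\chi_{nk}.$$

**Step 3: favored pairs are hard to find.** Condition on all entries of $\chi$ except $\chi_{nk}$. Stop the history just after server $k$ chooses in its last early slot. By (10), the premise of (11) holds for $\Gamma_{nk}$. Since $1-p\ge1/2$,
$$\mathbb E[\chi_{nk}\Gamma_{nk}]\le2p(2+\Delta^2\bar\Gamma)\,\mathbb E\Gamma_{nk}.$$
Summing over $n$ gives
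$$\mathbb E\sum_n\chi_{nk}\Gamma_{nk}\le\frac{3T(L+\Delta^2T)}N.$$

Conditioning on $\mathcal G$ increases this expectation by a factor of at most $32$. By (12), the expected number of departures in $T$ slots, given $\mathcal G$, is at most
$$K\sigma T+2^{18}\epsilon T(L+\Delta^2T).$$
The expected number of arrivals is $K\sigma T+\epsilon NT$.

Let $T_0=\lfloor2^{-20}N/\Delta^2\rfloor$, and note that $T_0\ge4(L+1)$. For all $T$ with $L+1\le T\le T_0$, we obtain
$$\mathbb E\big[\|Q(T+1)\|_1\,\big|\,\mathcal G\big]\ge\epsilon NT/2.$$
Averaging over $T$ shows that some instance in $\mathcal G$ has
$$\mathcal Q(T_0+1)=\Omega(\epsilon NT_0)=\Omega\Big(\frac{K^2}{L^2\epsilon}\Big).\qquad∎$$

### A.6 Proof of Theorem 4

We apply a bandit lower bound to many queues at once, as [9] does for one queue. Call the first $\lfloor K/2\rfloor$ queues *active*. Give them arrival rate $\frac12+\epsilon$, and give the others rate $0$.

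Let $\pi$ be a uniformly random injection from the active queues to the servers, and let $\Delta=12\epsilon$. Set $v_{n,\pi(n)}=1+\Delta$ and all other weights to $1$. Extending $\pi$ to a perfect matching gives a partition with slackness $\epsilon$, because $\frac{1+\Delta}{2+\Delta}\ge\frac12+2\epsilon$. With the standard basis as features, every server's parameter has norm at most $\log2$. The assumptions of [11] therefore hold.

Under an exclusive policy, an active queue $n$ is served with probability at most $\frac12+3\epsilon$ when it is shown to $\pi(n)$, and at most $\frac12$ otherwise.

Fix $n$ and condition on the other values of $\pi$. Then $\pi(n)$ is uniform on at least $K/2$ servers. Let $\Gamma_k$ count the slots up to $T$ in which $n$ is shown to $k$. Exclusivity gives $\sum_k\Gamma_k\le T$. For each candidate $k$, apply (10) and (11) against the instance in which all weights of queue $n$ equal $1$. This gives
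$$\mathbb E\Gamma_{\pi(n)}\le\frac2K(2+\Delta^2T)\,T\le\frac T6\qquad\text{for }T\le T_0:=\Big\lfloor\frac K{24\Delta^2}\Big\rfloor.$$
Hence $\mathbb EQ_n(T+1)\ge\epsilon T/2$ for all such $T$. Summing over the active queues and averaging over $T$, some instance has
$$\mathcal Q(T_0+1)=\Omega(K\epsilon T_0)=\Omega(K^2/\epsilon).\qquad∎$$
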